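\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\M}{\mathrm{M}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\Sep}{\mathrm{Sep}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\Hom}{Hom}
\DeclareMathOperator{\Ext}{Ext}
\DeclareMathOperator{\dv}{div}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
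\newtheorem{remark}{Remark}

\title{The St\o rmer--Woronowicz theorem extends to every dimension $n\times 2$ with $\Theta(n^2)$ negative squares}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Positive maps from $2\times2$ to $n\times n$ matrices are decomposable when $n\le3$. For larger $n$, a theorem of Fawzi shows that no finite semidefinite program describes them. In this paper we describe them for every $n$. A map is positive if and only if its Hermitian polynomial, viewed as a function of $k$ additional variables, is a nondegenerate signed sum of squares with only $k$ negative terms. One can take $k\le(n-2)(3n-4)/4$, and quadratic growth is necessary. We deduce a necessary and sufficient criterion for separability on $\CC^n\otimes\CC^2$, made of explicit matrix inequalities of bounded size. For $n\le3$ it reduces to the partial transpose test, which gives a new proof of Woronowicz's theorem. The description is special to qubits: it fails for a map from $3\times3$ to $4\times4$ matrices.
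\end{abstract}

\section{Introduction}

The separable states of an $n$-level system and a qubit form the convex set
\[
\Sep(n,2)=\conv\{xx^\dagger\otimes yy^\dagger : x\in\CC^n,\ y\in\CC^2,\ |x|=|y|=1\}.
\]
We write $\Gamma$ for transposition on the qubit factor, so that $(X_1\otimes X_2)^\Gamma=X_1\otimes X_2^\T$, with $X_1$ possibly rectangular. Separable states satisfy $\rho^\Gamma\ge0$ \cite{Per}. This \emph{PPT condition} is also sufficient exactly when $n\le3$ \cite{Sto,WorA,HHH}. Our aim is to determine what has to be added to it when $n\geq4$.

\paragraph{Positive maps} Let $\M_n=\CC^{n\times n}$. Hermitian preserving maps $\Phi:\M_2\to\M_n$ correspond bijectively to Hermitian matrices $W$ on $\CC^n\otimes\CC^2$, and to Hermitian biquadratic polynomials $p$, through
\begin{equation}\label{eq:p}
p(x,y)=x^\dagger\Phi(yy^\dagger)x=(x\otimes y)^\dagger W(x\otimes y).
\end{equation}
The map $\Phi$ is positive when $p\ge0$, and $W$ is then called \emph{block positive}. A state $\rho$ is separable if and only if $\Tr[\rho W]\ge0$ for all block positive $W$ \cite{HHH}. The map is \emph{decomposable} when $W=A+B^\Gamma$ with $A,B\ge0$, or equivalently when $p$ is a sum of squares \cite[Proposition 1]{Faw}. St\o rmer \cite{Sto} and Woronowicz \cite{WorA} proved that positivity implies decomposability for $n=2$ and $n=3$ respectively. For $n\geq4$ there are indecomposable examples \cite{WorA,WorB,HaKye}, but to our knowledge no description of all positive maps has been given, even for $n=4$.

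\paragraph{Semidefinite programming} Building on work of Scheiderer \cite{Sch}, Fawzi \cite{Faw} proved that $\Sep(n,2)$ has no finite semidefinite representation for $n\ge4$. In particular, no finite list of positive maps detects all entangled states; see \cite{Sko} for a related result on two qutrits, and \cite{GHR} for lower bounds on approximate representations. The hierarchies of \cite{DPS} and \cite{FBR} are complete, but they use tests of unbounded size. This leaves open whether there is a complete and explicit \emph{continuous} family of tests of bounded size.

\paragraph{Contributions} We exhibit such a family. Let $\nu_+$ and $\nu_-$ count the positive and negative eigenvalues of a Hermitian matrix. We call a Hermitian matrix $C$ on $\CC^k\otimes\CC^2$ \emph{balanced of order $k$} if $C$ and $C^\Gamma$ are invertible and
\[
\nu_-(C)+\nu_+(C^\Gamma)=k .
\]
For such a $C$ and any linear map $X:\CC^n\otimes\CC^2\to\CC^k\otimes\CC^2$, put
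\[
W_{C,X}=X^\dagger C^{-1}X-\bigl((X^\Gamma)^\dagger(C^\Gamma)^{-1}X^\Gamma\bigr)^\Gamma ,
\]
with $W_{C,X}=0$ if $k=0$. Throughout the paper $n\ge2$ and
\[
\kappa(n)=\Bigl\lfloor\frac{(n-2)(3n-4)}4\Bigr\rfloor=(n-1)(n-2)-\Bigl\lfloor\frac{(n-1)^2}4\Bigr\rfloor .
\]

\begin{theorem}\label{thm:sep}
Every $W_{C,X}$ is block positive. Conversely, every matrix in the interior of the cone of block positive matrices equals $W_{C,X}+A+B^\Gamma$, with $A,B\ge0$ and $C$ balanced of order at most $\kappa(n)$.

Hence a state $\rho$ on $\CC^n\otimes\CC^2$ is separable if and only if $\rho^\Gamma\ge0$ and
\begin{equation}\label{eq:test}
\Tr\bigl[\rho\,X^\dagger C^{-1}X\bigr]\ \ge\ \Tr\bigl[\rho^\Gamma(X^\Gamma)^\dagger(C^\Gamma)^{-1}X^\Gamma\bigr]
\end{equation}
for all balanced $C$ of order at most $\kappa(n)$ and all $X$.
\end{theorem}

\begin{remark}
We make a few observations on this statement.
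\begin{itemize}
\item For $n=2,3,4,5$ we have $\kappa(n)=0,1,4,8$. No matrix is balanced of order one, because then $C^\Gamma=C^\T$ and $\nu_-(C)+\nu_+(C^\Gamma)=2$. So for $n\le3$ we recover the theorems of St\o rmer and Woronowicz, neither of which is used in the proof. Short proofs of St\o rmer's case can be found in \cite{AS}.
\item Balanced matrices form an open set, and one recognizes them by counting eigenvalues. An example of order two is the swap operator minus $cI$, for $0<c<1$. The matrix $X$ is unconstrained.
\item For fixed $C$, condition \eqref{eq:test} says that a Hermitian form in $X$ is positive semidefinite. It is thus a linear matrix inequality in $\rho$ of size $4kn$. By \cite{Faw}, finitely many $C$ cannot suffice when $n\ge4$. We make no claim about the cost of searching over $C$.
\end{itemize}
\end{remark}

\paragraph{Main technical result} Theorem \ref{thm:sep} comes from an exact description of all positive maps, including those on the boundary of the cone. Introduce auxiliary variables $\lambda\in\CC^k$. We call a polynomial \emph{elementary} if it is linear in $(x,\lambda)$ and is either linear in $y$ or linear in $\bar y$.

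\begin{definition}\label{def:cert}
A \emph{certificate of index $k$} for $p$ is an identity
\begin{equation}\label{eq:cert}
p(x,y)=\sum_{i=1}^N|g_i(x,\lambda,y)|^2-\sum_{j=1}^k|h_j(x,\lambda,y)|^2\qquad\text{for all }x,\lambda,y,
\end{equation}
in which the $g_i$ and $h_j$ are elementary, and the $k\times k$ matrix $D(y)=(\partial h_j/\partial\lambda_l)$ is invertible for some $y$.
\end{definition}

A certificate proves that $p\ge0$. Indeed $D(y)$ is invertible for a dense set of $y$, and for these $y$ we can choose $\lambda$ so that all the $h_j$ vanish. Certificates of index zero are sums of squares.

\begin{theorem}[Structure theorem]\label{thm:main}
A map $\Phi:\M_2\to\M_n$ is positive if and only if its polynomial \eqref{eq:p} has a certificate. The certificate can be chosen with index $k\le\kappa(n)$, with $N=k+n+1$, and with $D(y)$ invertible for every $y\ne0$.
\end{theorem}

The last condition excludes $k=1$, since a linear form on $\CC^2$ has a nontrivial zero. So for $n\le3$ the polynomial of a positive map is a sum of $n+1$ squares $|g_i|^2$.

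Definition \ref{def:cert} makes sense for $y\in\CC^m$, that is, for maps $\M_m\to\M_n$. The next result shows that Theorem \ref{thm:main} is optimal in two respects.

\begin{theorem}\label{thm:opt}
\textup{(a)} For every $n$ there is a positive map $\M_2\to\M_n$ all of whose certificates have index at least $\lfloor n/6\rfloor^2$.

\textup{(b)} There is a positive map $\M_3\to\M_4$ that has no certificate of any index.
\end{theorem}

\paragraph{Overview of proof} The Bloch sphere is the set of real points of the quadric surface $\PP^1\times\PP^1$, and $\Phi$ defines a Hermitian form on a trivial vector bundle over this surface.
\begin{itemize}
\item For a generic positive map, the form degenerates along a smooth curve with no real points. We add one line bundle whose form degenerates along the same curve, and glue the two along it. The result is a bundle of rank $n+1$ whose form is nowhere degenerate. The Riemann--Roch theorem bounds an integer invariant of this bundle, its \emph{charge}, by $\kappa(n)$.
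\item A bundle of this kind with charge $k$ is a subquotient of a sum of line bundles carrying a constant form with $k$ negative squares. Written in coordinates, this is a certificate of index $k$.
\item Charge cannot increase in a limit, which gives Theorem \ref{thm:main} for all positive maps. Moreover, at least one unit of charge is lost at each point where the limit is singular. A Taylor expansion argument, as in \cite{Sch,Faw}, forces quadratically many such points in a suitable example.
\end{itemize}

\paragraph{Earlier work} The closest predecessor is Woronowicz's theory of nonextendible maps \cite{WorB}. It studies dilations of positive maps, using indefinite inner products, and constructs a large class of examples on $\M_2$. Hou \cite{Hou} characterized positivity by asking the negative Kraus operators to be, pointwise, contractive combinations of the positive ones. In \eqref{eq:cert} no pointwise inequality is left to check.

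Our tools are classical. Studying a positive form through its complex zero curve goes back to Hilbert \cite{Hil}, and gluing along discriminant modules is a standard device for quadratic lattices. Section \ref{sec:monad} adapts the monads of Horrocks and Barth--Hulek \cite{BH}, as used in the construction of instantons \cite{ADHM}. The limit argument follows the pattern of \cite{Lan}. Sheaves with positive forms were used as positivity certificates by Hanselka and Kummer \cite{HaKu}.

\paragraph{Organization} Section \ref{sec:prelim} contains the background. Section \ref{sec:monad} turns bundles into certificates, and Section \ref{sec:bundles} constructs the bundles. Theorems \ref{thm:main}, \ref{thm:sep} and \ref{thm:opt} are proved in Sections \ref{sec:pfmain}, \ref{sec:pfsep} and \ref{sec:pfopt}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Balanced matrices}

For any matrix $Y$ of the appropriate size,
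\begin{equation}\label{eq:gamma}
(u'\otimes y)^\dagger Y(u\otimes y)=(u'\otimes\bar y)^\dagger Y^\Gamma(u\otimes\bar y).
\end{equation}

\begin{lemma}\label{lem:bal}
Let $C$ be Hermitian on $\CC^k\otimes\CC^2$, with $C$ and $C^\Gamma$ invertible. Then $\nu_-(C)+\nu_+(C^\Gamma)\ge k$. If equality holds, the polynomial of $W_{C,X}$ has a certificate of index $k$ for every $X$.
\end{lemma}
\begin{proof}
Give $\CC^{2k}\oplus\CC^{2k}$ the Hermitian form $C^{-1}\oplus(-C^\Gamma)^{-1}$. It has $\nu=\nu_-(C)+\nu_+(C^\Gamma)$ negative eigenvalues. Let
\[
S(x,\lambda,y)=\bigl(X(x\otimes y)+C(\lambda\otimes y),\ X^\Gamma(x\otimes\bar y)+C^\Gamma(\lambda\otimes\bar y)\bigr).
\]
In $\ip SS$ all terms containing $\lambda$ cancel by \eqref{eq:gamma}, and what remains is $(x\otimes y)^\dagger W_{C,X}(x\otimes y)$. For fixed $y\neq0$ the map $\lambda\mapsto S(0,\lambda,y)$ is injective and has isotropic image. Hence $\nu\ge k$.

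If $\nu=k$, diagonalizing the two blocks of the form gives an identity \eqref{eq:cert}. Suppose $D(y)\lambda=0$ with $y\ne0$. The negative coordinates of the isotropic vector $S(0,\lambda,y)$ vanish, so its positive coordinates vanish too, and $\lambda=0$.
\end{proof}

\subsection{Hermitian bundles on the quadric}

Let $Q=\PP^1\times\PP^1$ over $\CC$, with homogeneous coordinates $y=(y_0,y_1)$ and $w=(w_0,w_1)$. Sections of $\cO(a,b)$ are forms of bidegree $(a,b)$. We abbreviate $F\otimes\cO(j,j)$ to $F(j)$. A sheaf is \emph{acyclic} if all its cohomology vanishes. Recall that $\chi(\cO(a,b))=(a+1)(b+1)$, that $\cO(a,b)$ is acyclic if $a=-1$ or $b=-1$, and that it has no higher cohomology if $a,b\ge-1$. The canonical bundle is $\cO(-2)$.

Let $\sigma(y,w)=(\bar w,\bar y)$. Its fixed points, the \emph{real points}, form the Zariski dense sphere $w=\bar y$. For a form or rational function $f$, we obtain $f^\sigma$ by conjugating the coefficients and exchanging $y$ with $w$. We regard $\sigma$ as an automorphism of schemes over $\RR$. Then $\sigma^*\cO(a,b)=\cO(b,a)$, and $\sigma^*$ preserves the dimensions of cohomology groups.

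A \emph{Hermitian form} on a sheaf $F$ is a pairing $\sigma^*F\otimes F\to\cO(1)$ with $\ip uv^\sigma=\ip vu$. It amounts to a self-adjoint map
\[
F\longrightarrow F^\dagger:=(\sigma^*F)^\vee(1),
\]
and it is \emph{unimodular} if this map is an isomorphism. For example, the matrix $P(y,w)=\Phi(yw^\T)$ is a Hermitian form on $\cO^n$, and $p(x,y)=x^\dagger P(y,\bar y)x$.

\begin{definition}
A \emph{positive bundle} is a vector bundle $E$ on $Q$ with a unimodular Hermitian form that is positive definite at every real point. Its \emph{charge} is $c(E)=-\chi(E(-1))$. We say that $E$ \emph{represents} $\Phi$ if it has global sections $s_1,\dots,s_n$ with $\ip{s_i}{s_j}=P_{ij}$.
\end{definition}

\begin{lemma}\label{lem:van}
Let $E$ be a positive bundle. Then $E(-1)$ and $E^\vee$ have cohomology only in degree one, of dimension $c(E)$. In particular $c(E)\geq0$. Moreover $\Ext^2(E,E)=0$.
\end{lemma}
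\begin{proof}
For a section $s$ of $E(-1)$, the norm $\ip ss$ is a section of $\cO(-1)$ and so is zero. By positivity $s$ vanishes at all real points, hence identically. Therefore $H^0(E(-1))=0$, and also $H^0(E(-2))=0$. Serre duality gives $H^2(E^\vee)=0$. Since $\sigma^*E^\vee\cong E(-1)$, the first assertion follows.

The space $\Ext^2(E,E)$ is dual to $\Hom(E,E(-2))$. If $\varphi$ lies in the latter and $\varphi^*$ is its adjoint, then $\Tr(\varphi^*\varphi)$ is a section of $\cO(-4)$, hence zero. At real points it is the squared Hilbert--Schmidt norm of $\varphi$, so $\varphi=0$.
\end{proof}

\subsection{Classical results}

\begin{theorem}[Witt \cite{Wit}]\label{thm:witt}
Let $Z$ be a smooth irreducible complex projective curve with an antiholomorphic involution $\sigma$ that has no fixed points. Every $\sigma$-invariant rational function on $Z$ is a sum of two squares of $\sigma$-invariant rational functions. Equivalently, it is of the form $\varphi^\sigma\varphi$ with $\varphi\in\CC(Z)$.
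\end{theorem}

\begin{theorem}[Ulrich bundles on the quadric, see \cite{Bea}]\label{thm:ulrich}
If $\cV$ is a vector bundle on $Q$ such that $\cV(-1)$ and $\cV(-2)$ are acyclic, then $\cV\cong\cO(1,0)^{m_1}\oplus\cO(0,1)^{m_2}$.
\end{theorem}

We also use the Tarski--Seidenberg transfer principle for the real closed field $\bigcup_m\RR((t^{1/m}))$, in which $t$ is a positive infinitesimal \cite{BCR}. Finally, we need the basic facts on reflexive sheaves over a regular scheme \cite{Har}. They are determined by their stalks in codimension one, they are locally free in codimension at most two, and they have depth at least two at all other points.

\section{From positive bundles to certificates}\label{sec:monad}

There are no nonzero maps between $\cO(1,0)$ and $\cO(0,1)$, and each is its own $\dagger$-dual. So a unimodular Hermitian form on $\cV=\cO(1,0)^{m_1}\oplus\cO(0,1)^{m_2}$ is a pair of constant invertible Hermitian matrices. After a change of frame it is diagonal with entries $\pm1$.

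\begin{proposition}\label{prop:monad}
Let $E$ be a positive bundle of rank $r$ and charge $k$. There are a bundle $\cV=\cO(1,0)^{m_1}\oplus\cO(0,1)^{m_2}$ of rank $r+2k$, a diagonal form on $\cV$ with exactly $k$ negative signs, and an isotropic subbundle $\alpha:\cO^k\to\cV$, such that $E$ is isometric to $\alpha^\perp/\alpha$. Moreover there is a map $\delta:\cO^k\to\cV$ with
\begin{equation}\label{eq:delta}
\alpha^\dagger\delta+\delta^\dagger\alpha=-2(y_0w_0+y_1w_1)I_k .
\end{equation}
\end{proposition}
\begin{proof}
A basis of $\Ext^1(E,\cO)=H^1(E^\vee)$ defines an extension
\[
0\to\cO^k\to\cK\to E\to0 .
\]
In the dual sequence the connecting map $H^0(\cO^k)\to H^1(E^\vee)$ is bijective. By Lemma \ref{lem:van}, $\cK^\vee$ is acyclic, and by Serre duality so is $\cK(-2)$. Since $\cO(-1)$ is acyclic, $\cK(-1)$ has the same cohomology as $E(-1)$. A basis of $\Ext^1(\cO(1),\cK)=H^1(\cK(-1))$ defines a second extension
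\[
0\to\cK\to\cV\to\cO(1)^k\to0 .
\]
For the same reason $\cV(-1)$ is acyclic. Also $\cV(-2)$ is an extension of acyclic sheaves. By Theorem \ref{thm:ulrich}, $\cV$ has the required shape. Thus $E$ is the middle cohomology of a complex
\begin{equation}\label{eq:monad}
\cO^k\xrightarrow{\ \alpha\ }\cV\xrightarrow{\ \beta\ }\cO(1)^k
\end{equation}
in which $\alpha$ is injective and $\beta$ is surjective on every fibre.

Consider two complexes of this kind, with cohomology $E$ and $E'$. The terms of their sheaf $\Hom$ complex are sums of line bundles $\cO(a,b)$ with $a,b\ge-1$, so they have no higher cohomology. The terms of negative degree involve only $\cO(-1,-1)$, $\cO(-1,0)$ and $\cO(0,-1)$, so they are acyclic. Therefore $\Ext^i(E,E')$ is computed by the complex of global sections, which lives in degrees $0,1,2$. This has two consequences.
\begin{enumerate}
\item[(i)] Every map $E\to E'$ lifts to a unique map of complexes.
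\item[(ii)] $\Ext^2(E,E)$ is the cokernel of the map
\[
\Hom(\cO^k,\cV)\oplus\Hom(\cV,\cO(1)^k)\to\Hom(\cO^k,\cO(1)^k),\qquad(\delta_1,\delta')\mapsto\beta\delta_1+\delta'\alpha .
\]
\end{enumerate}

The $\dagger$-dual of \eqref{eq:monad} is a complex of the same kind, with cohomology $E^\dagger$. By (i), the form $E\to E^\dagger$ lifts to an isomorphism of complexes, and by uniqueness the lift is self-adjoint. Its middle component is a unimodular Hermitian form on $\cV$. After a change of basis in $\cO(1)^k$ we have $\beta=\alpha^\dagger$. So $\cK=\alpha^\perp$, and the form induced on $\alpha^\perp/\alpha$ is that of $E$.

At a real point, $\alpha$ spans an isotropic subspace of dimension $k$ and $\alpha^\perp/\alpha$ is positive definite. Hence the form on $\cV$ has signature $(r+k,k)$.

By (ii) and Lemma \ref{lem:van} there are $\delta_1,\delta_2:\cO^k\to\cV$ such that $\alpha^\dagger\delta_1+\delta_2^\dagger\alpha$ equals the right-hand side of \eqref{eq:delta}. Averaging this identity with its adjoint shows that $\delta=(\delta_1+\delta_2)/2$ works.
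\end{proof}

\begin{proposition}\label{prop:cert}
If a positive bundle of rank $r$ and charge $k$ represents $\Phi$, then $p$ has a certificate of index $k$, with $N=k+r$ and with $D(y)$ invertible for all $y\ne0$.
\end{proposition}
\begin{proof}
Since $H^1(\cO)=0$, the sections $s_i$ lift to sections of $\alpha^\perp\subset\cV$, which we still call $s_i$. Put
\begin{equation}\label{eq:S}
S=sx+\alpha\lambda,\qquad\text{where } sx=\textstyle\sum_ix_is_i .
\end{equation}
On $w=\bar y$ the coordinates of $S$ are elementary polynomials, and $\ip SS=\ip{sx}{sx}=p(x,y)$. This is \eqref{eq:cert}. If $D(y)\lambda=0$ with $y\ne0$, isotropy gives $\alpha(y,\bar y)\lambda=0$, and so $\lambda=0$.
\end{proof}

\section{Construction of positive bundles}\label{sec:bundles}

\subsection{Generic maps}

\begin{proposition}\label{prop:glue}
Assume that $P(y,\bar y)$ is positive definite for all $y\ne0$, and that the divisor $Z=\{\det P=0\}\subset Q$ is smooth. Then $\Phi$ is represented by a positive bundle of rank $n+1$ and charge at most $\kappa(n)$.
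\end{proposition}
\begin{proof}
The curve $Z$ has bidegree $(n,n)$, so it is irreducible of genus $g=(n-1)^2$. It is invariant under $\sigma$ and has no real points. The matrix $P$ has corank one along $Z$, since $\det P$ is singular wherever the corank is larger.

\emph{Step 1: adding a line bundle.} Choose integers $a+b=n-1$ with $ab=\lfloor(n-1)^2/4\rfloor$. Give $\Lambda=\cO(-a,-b)$ the Hermitian form $\ip uv=(\det P)\,u^\sigma v$, which takes values in $\cO(1)$. Let $F=\cO^n\oplus\Lambda$ be the orthogonal sum. Its form is positive definite at real points. It embeds $F$ in $F^\dagger=\cO(1)^n\oplus\cO(b+1,a+1)$, with quotient $\cM\oplus\cN$, where
\[
\cM=\operatorname{coker}P,\qquad\cN=\cO(b+1,a+1)|_Z
\]
are line bundles on $Z$. The defining sequences give
\begin{equation}\label{eq:chi}
\chi(F(-1))=ab,\qquad\chi(\cM(-1))=n .
\end{equation}

The form extends to a rational form on $F^\dagger$, with matrix $P^{-1}\oplus(\det P)^{-1}$. It has at most a simple pole along $Z$, and it is regular when one argument lies in $F$. Its polar part therefore gives Hermitian pairings on $\cM$ and on $\cN$, both with values in the line bundle $\cO(n+1)|_Z$. These pairings are nowhere zero. For $\cM$ this holds because the adjugate of $P$ does not vanish on $Z$.

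\emph{Step 2: an isotropic subbundle of large degree.} Take nonzero rational sections $\mu$ of $\cM$ and $\nu$ of $\cN$. By Theorem \ref{thm:witt} we can write $-\ip\mu\mu/\ip\nu\nu=\varphi^\sigma\varphi$. The rational homomorphism $\psi:\cM\to\cN$ that sends $\mu$ to $\varphi\nu$ then satisfies
\begin{equation}\label{eq:anti}
\ip{\psi\mu}{\psi\mu}=-\ip\mu\mu .
\end{equation}
Since the pairings are nowhere zero, $\dv\psi+\sigma(\dv\psi)=0$. Hence $\dv\psi=\sigma\Delta_0-\Delta_0$, where $\Delta_0$ is the polar divisor of $\psi$.

Fix a point $q\in Z$, and choose an integer $j$ so that $\Delta_1=\Delta_0+j(q+\sigma q)$ has degree $g$ or $g+1$. By Riemann--Roch there is a rational function $f$ for which $\Delta=\Delta_1+\dv f$ is effective. Replace $\psi$ by $\psi f^\sigma/f$. This preserves \eqref{eq:anti}, and the divisor of $\psi$ becomes $\sigma\Delta-\Delta$. So $\psi$ now has at most $g+1$ poles, counted with multiplicity.

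Let $\cL\subset\cM\oplus\cN$ be the line subbundle that agrees generically with the graph of $\psi$. It is isotropic by \eqref{eq:anti}. It is isomorphic to $\cM$ twisted down by the polar divisor of $\psi$, so
\begin{equation}\label{eq:chiL}
\chi(\cL(-1))\ge n-(g+1).
\end{equation}

\emph{Step 3: gluing.} Let $E\subset F^\dagger$ be the preimage of $\cL$. It is locally free, being the kernel of a surjection from $F^\dagger$ onto a line bundle on $Z$. The form has no pole on $E$, because $\cL$ is isotropic. We thus have inclusions
\[
F\subset E\subset E^\dagger\subset F^\dagger .
\]
The determinant of $F\subset F^\dagger$ has divisor $2Z$. The determinants of $F\subset E$ and of $E^\dagger\subset F^\dagger$ each have divisor $Z$. Therefore $E=E^\dagger$.

Near real points $E=F$, so $E$ is a positive bundle. It represents $\Phi$ because it contains $\cO^n$. Finally $E/F=\cL$, so \eqref{eq:chi} and \eqref{eq:chiL} give
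\[
c(E)\le g+1-n-ab=\kappa(n).\qedhere
\]
\end{proof}

\subsection{Limits}

Let $K=\CC((\tau))$, with conjugation fixing $\tau$. A certificate \emph{over $K$} is an identity \eqref{eq:cert} with coefficients in $K$ in which the polynomial $\det D$ is nonzero. We identify $\bar y$ with $w$. Let $\mathcal Q=Q\times\operatorname{Spec}\CC[[\tau]]$. This is a regular scheme of dimension three, with generic fibre $Q_K$ and special fibre $Q$. The definitions of $\sigma$, $\dagger$ and Hermitian forms carry over to it.

\begin{proposition}\label{prop:limit}
Suppose that a Hermitian biquadratic polynomial $p_\tau$ with coefficients in $K$ has a certificate over $K$ of index $k$ with $N$ positive squares. Then there is a reflexive sheaf $\cE$ of rank $N-k$ on $\mathcal Q$, with a Hermitian form, that has the following properties.
\begin{enumerate}
\item[\textup{(a)}] $\cE$ is locally free outside a finite set $\Sigma\subset Q$. The double dual $E_0$ of $\cE|_Q$ is a positive bundle, and $c(E_0)+|\Sigma|\le k$.
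\item[\textup{(b)}] Let $x(y)$ be a vector of $n$ complex forms of degree $l$ in $y$, such that $p_\tau(x(y),y)$ has coefficients in $\CC[[\tau]]$. Then $\cE\otimes\cO(l,0)$ has a global section $s_x$, depending linearly on $x$, with $\ip{s_x}{s_x}=p_\tau(x(y),y)$.
\end{enumerate}
\end{proposition}
\begin{proof}
\emph{Step 1: a bundle on $Q_K$.} Read the certificate backwards as in \eqref{eq:S}. We obtain a sum $\cV$ of $N+k$ copies of $\cO(1,0)$ and $\cO(0,1)$ with a diagonal form, a generically injective map $\alpha:\cO^k\to\cV$ with isotropic image, and sections $s_i$ orthogonal to $\alpha$ whose Gram matrix is that of $p_\tau$.

Let $\cA\subset\cV$ be the saturation of the image of $\alpha$. It is reflexive, hence locally free. The map $\cV\to\cA^\dagger$ has kernel $\cA^\perp$ and a cokernel of finite length. The sheaf $\cA^\perp/\cA$ is torsion free, and outside a finite set it is a bundle with a unimodular form. So its double dual $E$ is a bundle on $Q_K$ with a unimodular form. Since $\cV(-1)$ is acyclic,
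\[
\chi(E(-1))\ge\chi\bigl((\cA^\perp/\cA)(-1)\bigr)\ge-\chi(\cA(-1))-\chi(\cA^\dagger(-1))=-\chi(\cA(-1))-\chi(\cA(-2)),
\]
where the last step is Serre duality.

For $j=1,2$ we have $H^0(\cA(-j))\subset H^0(\cV(-j))=0$. The quotient $\cA/\cO^k$ is a torsion sheaf, so $H^2(\cA(-j))$ is a quotient of $H^2(\cO(-j)^k)$. This space has dimension $0$ for $j=1$ and $k$ for $j=2$. Hence
\begin{equation}\label{eq:chiE}
\chi(E(-1))\ge-k .
\end{equation}

\emph{Step 2: extension across $\tau=0$.} Let $\mathbb F$ be the function field of $\mathcal Q$. Let $\mathfrak o\subset\mathbb F$ be the local ring at the generic point of the special fibre. It is a discrete valuation ring with uniformizer $\tau$ and residue field $\CC(Q)$. We trivialize $\cO(1,0)$ and $\cO(0,1)$ there by $y_0$ and $w_0$.

The matrix $D$ is invertible over $\mathbb F$. So every class in the generic stalk of $\cA^\perp/\cA$ has a unique representative whose $k$ negative coordinates vanish. This identifies the generic stalk of $E$ with a subspace $L\subset\mathbb F^N$, carrying the form $\sum_iu_i^\sigma v_i$.

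If $u\in\mathfrak o^N$ is nonzero modulo $\tau$, then so is $\ip uu$, because its residue equals $\sum_i|u_i|^2$ on the real sphere. It follows that
\[
L_{\mathfrak o}:=L\cap\mathfrak o^N=\{u\in L:\ip uu\in\mathfrak o\}.
\]
This is a direct summand of $\mathfrak o^N$. The form on its reduction is anisotropic, hence nondegenerate, and it is positive definite at generic real points.

Let $\cE$ be the reflexive sheaf on $\mathcal Q$ that restricts to $E$ on $Q_K$ and has stalk $L_{\mathfrak o}$ at the generic point of $Q$. The form is regular and unimodular in codimension one, so it gives an isomorphism $\cE\to\cE^\dagger$.

For (b), take $s_x$ to be the class of $\sum_ix_i(y)s_i$. Its norm lies in $\mathfrak o$ by assumption, so it lies in $L_{\mathfrak o}$ and extends to $\mathcal Q$.

\emph{Step 3: the special fibre.} Being reflexive, $\cE$ is locally free outside a finite set $\Sigma$ of closed points. We take $\Sigma$ minimal. At these points $\cE$ has depth at least two, so $\cE|_Q$ is torsion free. Since $\tau$ is a nonzerodivisor on $\cE$, the sheaf $\cE$ is flat over $\CC[[\tau]]$, and it is free at a closed point exactly when $\cE|_Q$ is.

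Thus $\cE|_Q\subset E_0$ has finite colength at least $|\Sigma|$, and flatness gives
\[
\chi(E_0(-1))\ge\chi(\cE|_Q(-1))+|\Sigma|=\chi(E(-1))+|\Sigma|\ge|\Sigma|-k
\]
by \eqref{eq:chiE}. The form on $E_0$ is unimodular outside a finite set, hence everywhere. It is positive definite at generic real points. By continuity and nondegeneracy it is positive definite at all of them.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{sec:pfmain}

We have already seen that a certificate implies positivity. By Proposition \ref{prop:cert}, the converse follows from the next statement.

\begin{proposition}\label{prop:all}
Every positive map $\Phi:\M_2\to\M_n$ is represented by a positive bundle of rank $n+1$ and charge at most $\kappa(n)$.
\end{proposition}
\begin{proof}
We first check that the hypotheses of Proposition \ref{prop:glue} can be met. Among complex $n\times n$ matrices $P$ of $(1,1)$-forms, smoothness of $\{\det P=0\}$ is a Zariski open condition. It holds for some $P$. Indeed, evaluation at any point of $Q$ is onto $\M_n$, so by Bertini's theorem a generic $P$ is transverse to the rank strata, and the strata of corank at least two have codimension at least four. The Hermitian $P$ are a real form of this complex vector space, so the condition holds on a dense set of them. We may therefore fix a map $\Phi_1$ to which Proposition \ref{prop:glue} applies.

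Let $\Phi_t=(1-t)\Phi+t\Phi_1$. For $0<t\leq1$ its matrix is positive definite at real points, and its curve is smooth for all but finitely many $t$. By Propositions \ref{prop:glue} and \ref{prop:cert}, for all small $t>0$ the polynomial of $\Phi_t$ has a certificate of some index $k\le\kappa(n)$ with $N=k+n+1$.

There are finitely many possible shapes for such a certificate, so this is a first-order statement over $\RR$. By transfer it holds for the infinitesimal $t$ over the field of Puiseux series. We obtain a certificate over $\CC((\tau))$, where $t=\tau^m$ for some $m\ge1$.

Apply Proposition \ref{prop:limit}, with $l=0$ in part (b). The positive bundle $E_0$ has rank $n+1$ and charge at most $\kappa(n)$. The restrictions of the sections $s_x$ to $\tau=0$ show that it represents $\Phi$.
\end{proof}

\section{Proof of Theorem \ref{thm:sep}}\label{sec:pfsep}

The matrices $W_{C,X}$ are block positive by Lemma \ref{lem:bal}. For the converse, every interior point of the cone has the form $W+\eta I$ with $W$ block positive and $\eta>0$. We show that such a matrix has the stated form.

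Let $p$ be the polynomial of $W$. Represent the corresponding map by a positive bundle of charge $k\le\kappa(n)$, using Proposition \ref{prop:all}. If $k=0$, then $W$ is decomposable by Proposition \ref{prop:cert} and we are done. Otherwise take $\alpha$ and $\delta$ from Proposition \ref{prop:monad}, and perturb \eqref{eq:S} to
\[
S_\epsilon=sx+(\alpha+\epsilon\delta)\lambda .
\]
By \eqref{eq:delta}, on $w=\bar y$ we have
\[
p+\eta|x|^2|y|^2-\ip{S_\epsilon}{S_\epsilon}
=\eta|x|^2|y|^2+2\epsilon|\lambda|^2|y|^2-2\epsilon\operatorname{Re}\ip{sx}{\delta\lambda}-\epsilon^2\ip{\delta\lambda}{\delta\lambda}.
\]
The right-hand side is the polynomial of a Hermitian matrix $R$ on $(\CC^n\oplus\CC^k)\otimes\CC^2$. Both $R$ and $R^\Gamma$ have the block form
\[
\begin{bmatrix}\eta I&O(\epsilon)\\O(\epsilon)&2\epsilon I+O(\epsilon^2)\end{bmatrix}.
\]
We fix $\epsilon>0$ so small that both are positive definite.

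Group the squares in $\ip{S_\epsilon}{S_\epsilon}$ according to whether they involve $y$ or $\bar y$. This writes its matrix as $G_1+G_2^\Gamma$, where $\nu_-(G_i)\le k_i$ and $k_1+k_2=k$. Put $H_1=G_1+R/2$ and $H_2=G_2+R^\Gamma/2$. Then $H_i$ is positive definite on a subspace of codimension $k_i$, and $H_1+H_2^\Gamma=(W+\eta I)\oplus0$. The last identity means that
\[
H_1=\begin{bmatrix}A_0&X^\dagger\\X&C\end{bmatrix},\qquad
H_2=\begin{bmatrix}B_0&-(X^\Gamma)^\dagger\\-X^\Gamma&-C^\Gamma\end{bmatrix},\qquad
A_0+B_0^\Gamma=W+\eta I .
\]

Adding a small generic multiple of $I$ to $C$, in both matrices, preserves all these properties and makes $C$ and $C^\Gamma$ invertible. As $C$ and $-C^\Gamma$ are principal submatrices, $\nu_-(C)\le k_1$ and $\nu_+(C^\Gamma)\le k_2$. By Lemma \ref{lem:bal} both inequalities are equalities, so $C$ is balanced.

Inertia is additive under Schur complements. The lower right block of each $H_i$ already accounts for $k_i$ negative eigenvalues, so
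\[
A:=A_0-X^\dagger C^{-1}X\ge0,\qquad B:=B_0+(X^\Gamma)^\dagger(C^\Gamma)^{-1}X^\Gamma\ge0 .
\]
Therefore $W+\eta I=W_{C,X}+A+B^\Gamma$.

Finally, \eqref{eq:test} is the inequality $\Tr[\rho W_{C,X}]\ge0$, so it holds for separable states. If a state $\rho$ satisfies $\rho^\Gamma\ge0$ and all the inequalities \eqref{eq:test}, then $\Tr[\rho(W+\eta I)]\ge0$ for every block positive $W$ and every $\eta>0$. Letting $\eta\to0$ shows that $\rho$ is separable. \qed

\section{Proof of Theorem \ref{thm:opt}}\label{sec:pfopt}

\textbf{Part (a):} Let $d=\lfloor n/6\rfloor$, which we may assume is positive. Let $k$ be the least integer such that every positive map $\M_2\to\M_n$ has a certificate of index at most $k$. We prove that $k\ge d^2$.

The Motzkin form \cite{Mot}
\[
M(u,v,t)=u^4v^2+u^2v^4-3u^2v^2t^2+t^6
\]
is nonnegative, while $M(u,v,1)$ is not a sum of squares of polynomials. Choose a real polynomial $T$ of degree $d$ with $d$ distinct real zeros. Writing $y_1/y_0=u+iv$, define
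\[
f_t(y)=|y_0|^{2n}\Bigl(M\bigl(T(u),T(v),t\bigr)+t^7(1+u^2+v^2)^n\Bigr).
\]
Since $6d\le n$, this is a form of bidegree $(n,n)$ in $(y,\bar y)$. It is strictly positive for $y\ne0$ and $t>0$.

We now turn $f_t$ into a positive map. Let $x(y)=(y_0^{n-1},y_0^{n-2}y_1,\dots,y_1^{n-1})$. Every monomial of degree $n$ in $y$ is a product $x_i(y)y_j$. So there is a Hermitian biquadratic polynomial $q_t$, depending polynomially on $t$, with $q_t(x(y),y)=f_t(y)$. For $y\ne0$ the polynomial
\[
\pi(x,y)=\sum_{j=1}^{n-1}|y_1x_j-y_0x_{j+1}|^2
\]
vanishes only when $x$ is a multiple of $x(y)$. By compactness, for each $t>0$ there is a real $\mu$ such that $q_t+\mu\pi\geq0$.

This polynomial has a certificate of index at most $k$. By diagonalizing the positive squares of each type, we may assume $N\le4(n+k)$. Transfer, as in Section \ref{sec:pfmain}, gives an element $\mu\in\RR((\tau))$ and a certificate over $\CC((\tau))$ for $q_t+\mu\pi$, of index at most $k$, with $t=\tau^m$. Proposition \ref{prop:limit} then gives a sheaf $\cE$ with $|\Sigma|\le k$, and a section $s_x$ of $\cE\otimes\cO(n-1,0)$ with norm $f_t$.

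We claim that each of the $d^2$ real points with $T(u)=T(v)=0$ lies in $\Sigma$. Suppose that one does not. The functions $u'=T(u)$ and $v'=T(v)$ are local coordinates there, and $\cE$ is free. Its Gram matrix has positive definite constant term, so it has a Cholesky factorization over $\CC[[\tau,u',v']]$. Consequently
\[
M(u',v',\tau^m)+\tau^{7m}(1+u^2+v^2)^n
\]
is a sum of squares in $\RR[[\tau,u',v']]$.

Give $\tau$ weight $1$, and give $u'$ and $v'$ weight $m$. The part of lowest weight of a sum of squares of real power series is a sum of squares of polynomials. Here that part is $M(u',v',\tau^m)$. Setting $\tau=1$ gives a contradiction. Hence $k\ge|\Sigma|\ge d^2$.

\bigskip

\noindent\textbf{Part (b):} We restrict Robertson's map \cite{Rob} to a qutrit. Let $\Omega$ be the real antisymmetric $4\times4$ matrix with $\Omega e_1=e_2$, $\Omega e_2=-e_1$, $\Omega e_3=e_4$ and $\Omega e_4=-e_3$. For $y\in\CC^3\times\{0\}\subset\CC^4$ put
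\[
P(y)=|y|^2I-yy^\dagger-(\Omega\bar y)(\Omega\bar y)^\dagger .
\]
The vectors $y$ and $\Omega\bar y$ are orthogonal and have equal length. So $P(y)\ge0$, and both vectors lie in its kernel. Thus $p(x,y)=x^\dagger P(y)x$ is the polynomial of a positive map $\M_3\to\M_4$.

Suppose that $p$ has a certificate. Let $S(y)$ be the matrix of the linear map $(x,\lambda)\mapsto(g,h)$, and let $J$ be the diagonal matrix of signs. Then
\[
S(y)^\dagger JS(y)=P(y)\oplus0 .
\]
On the open set where $D(y)$ is invertible, solve $h=0$ for $\lambda$ with $x=y$ and with $x=\Omega\bar y$. This gives smooth vectors $e(y)=(y,\lambda(y))$ and $e'(y)=(\Omega\bar y,\lambda'(y))$. As $p$ vanishes at these values of $x$, the $g_i$ vanish as well. Hence $S(y)e(y)=S(y)e'(y)=0$.

The matrix $S(y)$ is $\RR$-linear in $y$. Differentiating in directions $\xi,\zeta\in\CC^3\times\{0\}$ gives $S(y)\partial_\xi e=-S(\xi)e$ and $S(y)\partial_\zeta e'=-S(\zeta)e'$. Therefore
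\[
\xi^\dagger P(y)\,\Omega\bar\zeta=(\partial_\xi e)^\dagger S(y)^\dagger JS(y)\,\partial_\zeta e'=(S(\xi)e)^\dagger J\,(S(\zeta)e').
\]
Replace $(\xi,\zeta)$ by $(i\xi,i\zeta)$. Each row of $S$ is multiplied by $i$ or by $-i$, so the right-hand side is unchanged. The left-hand side changes sign. It must therefore vanish for $y$ in an open set, and hence for all $y$. But for $y=e_3$, $\xi=e_2$ and $\zeta=e_1$ it equals $1$. \qed

\end{document}
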